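# The Price of a Single Plug-in Distribution: Sharp Limits on Simultaneous Debiasing for Many Target Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel debiased plug-in estimation (KDPE) seeks one tractable distribution estimate that can be reused for many target parameters. We study this goal for $n$ observations of $r$ continuous covariates and $d$ binary variables. Each target is a smooth functional of the law of the covariates and two binary variables, such as a treatment effect. These marginals have smooth densities bounded away from zero, so each target can be estimated efficiently on its own. For fixed $r$ and $\gamma>0$, we show that:

(i) for $d\ge n^{1+\gamma}$, the minimax mean deviation of a single plug-in from the efficient linear expansion has order $\min\{\sqrt{\log d/n},\,n^{-2/(r+2)}\}$, however many derivatives the marginals have;

(ii) once $d$ exceeds a constant multiple of $n$, a uniformly efficient plug-in exists if and only if $r=1$;

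(iii) if one-way functions secure against polynomial-size circuits exist and $d\ge n^{1+\gamma}$ is polynomial in $n$, no polynomial-time samplable estimate improves the exponent $2/(r+2)$.

## 1 Introduction

A data set is rarely used to estimate only one target parameter. A study with a few baseline covariates may record many exposures and outcomes, and each pair defines its own effects. It is convenient to fit one distribution $\hat P$ and report $\psi(\hat P)$ for every parameter $\psi$ of interest.

Such plug-in estimates are generally biased. Targeted maximum likelihood estimation (TMLE; van der Laan & Rubin, 2006) corrects the fit for a specified target. Cho et al. (2024) propose KDPE, which solves the score equations of a reproducing kernel Hilbert space (RKHS) in order to correct it for all regular targets at once. They also emphasize its tractability when there are many variables. Their theorem concerns a fixed distribution and target, under assumptions on the final fit. We ask whether any method can give the same guarantee uniformly over many targets.

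**Contributions** We work in a model where all relevant marginals are smooth and overlap holds. Our lower bounds apply to arbitrary distribution estimates, which need not belong to the model.

1. For $d\ge n^{1+\gamma}$, we find the optimal accuracy of simultaneous debiasing up to constants. With one continuous covariate, as in the experiments of Cho et al., uniform efficiency is attainable. With two it is not. With three or more, even uniform $\sqrt n$-consistency fails.
2. Assuming one-way functions, we show that for $r\ge3$ and polynomial $d\ge n^{1+\gamma}$, tractable methods lose a power of $n$. Unrestricted methods lose only $\sqrt{\log n}$.

The main technical step shows that a distribution with accurate pairwise moments can be forced to nearly reproduce the sample. Reproducing the sample then biases a quadratic target.

Section 2 describes the model. Section 3 gives the statistical results, and Section 4 gives the computational result. All proofs are in Appendix A.

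### 1.1 Related Works

Our work is related to two lines of research: 1) target-free plug-in estimation and 2) lower bounds for synthetic data.

Besides KDPE, the first line includes the undersmoothed highly adaptive lasso (van der Laan et al., 2023) and the study of optimal plug-ins, including positive ones, by Goldstein & Messer (1992). Bickel & Ritov (2003) show that a rate-optimal density estimator cannot be efficient over all bounded linear functionals. Han (2021) proves a limit on one plug-in for all Lipschitz symmetric properties of a discrete distribution, under a condition on the estimator. Like Han, we choose the hard target together with the hard distribution. In contrast to both results, our influence functions are smooth, and the obstruction arises from requiring many estimated marginals to come from one nonnegative measure. The rate $n^{-2/(r+2)}$ reflects the familiar second-order bias of nonnegative kernels, but we do not assume that the estimator is a kernel smoother.

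In the second line, Dwork et al. (2009) and Ullman & Vadhan (2011) use digital signatures to force efficient synthetic data generators to reveal input records. The latter need only two-way marginals. Our computational argument adapts their idea, and our statistical argument is inspired by fingerprinting (Bun et al., 2014). Those works conclude that privacy fails. We impose no privacy requirement and conclude that estimation fails. Constructing a sampler from supplied moment values is also hard (see Kurkin et al., 2026), but in our setting the empirical distribution already matches the moments.

## 2 Problem Setup and Preliminaries

Let $O_i=(X_i,B_i)$, $i\le n$, be iid from $P$ on $\mathbb T^r\times\{\pm1\}^d$, where $\mathbb T=\mathbb R/\mathbb Z$ and $d\ge2$. For $j\ne k$, let $P_{jk}$ be the law of $X$ together with binary coordinates $j$ and $k$. Let $p_{jk}$ be its density with respect to the uniform distribution.

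Fix an integer $s>r/2$ and a number $L>1$. The model $\mathcal M_d$ consists of all $P$ such that every $p_{jk}$ is at least $1/L$ and has continuous $x$-derivatives of orders $0,\dots,s$ bounded by $L$. An *estimator* $\hat P$ is any probability measure on the sample space computed from the data, possibly with randomization.

**Notation** We write $Qf=\int f\,dQ$, and $\mathbb P_n$ is the empirical measure. Constants, including those in $\lesssim$, depend only on $(r,s,L)$ unless stated otherwise. For a function or signed measure $f$ on $\mathbb T^r\times\{\pm1\}^2$, put
$$\|f\|_t^2=\sum_{\xi\in\mathbb Z^r}\sum_{\chi}(1+|\xi|^2)^t\,|\hat f(\xi,\chi)|^2,$$
where $\chi$ ranges over the four characters of $\{\pm1\}^2$.

### 2.1 Target Parameters

**Definition 1 (Pair target).** A real functional $\psi(Q)$ of one marginal $Q_{jk}$ is a *pair target* if, for each $P\in\mathcal M_d$, there is a function $\phi_P(x,b_j,b_k)$ with $P\phi_P=0$ and $\|\phi_P\|_s\le1$ such that
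$$|\psi(Q)-\psi(P)-Q\phi_P|\le\|q_{jk}-p_{jk}\|_0^2\tag{1}$$
whenever $Q_{jk}$ has a square-integrable density. We write $\Psi$ for the set of pair targets and $\bar\Psi$ for its convex hull.

Thus $\phi_P$ is the nonparametric influence function, and the second-order remainder is quadratic. After division by a constant, $\Psi$ contains the following parameters.

- Means of functions $f(x,b_j,b_k)$ with bounded $C^s$ norm.
- The average density value $\|q_{jk}\|_0^2$, defined arbitrarily when there is no square-integrable density, and its components
$$\Theta^N_{jk}(Q)=\sum_{|\xi|_\infty<N}\big|Q[b_jb_ke^{2\pi i\xi\cdot x}]\big|^2.\tag{2}$$
The constant does not depend on $N$, since (2) is the squared norm of a Fourier projection.
- The mean potential outcomes and average treatment effect of $b_j$ on $b_k$, adjusted for $x$, with $0/0=0$. Each integrates a function of the four values $q_{jk}(x,\pm1,\pm1)$. This function is smooth on the positive orthant and has linear growth, which gives (1).

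### 2.2 Plug-in Remainder

The deviation from the efficient expansion and its minimax size are
$$\Delta=\psi(\hat P)-\psi(P)-\mathbb P_n\phi_P,\qquad \mathcal R(n,d)=\inf_{\hat P}\sup_{P\in\mathcal M_d}\sup_{\psi\in\Psi}\mathbb E_P|\Delta|.$$
We say that a *uniformly efficient plug-in* exists if $\sqrt n\,\mathcal R(n,d)\to0$. The supremum over targets is outside the expectation, so only one target is assessed at a time. Since $\Delta$ is linear in $\psi$, replacing $\Psi$ by $\bar\Psi$ does not change $\mathcal R$.

### 2.3 RKHS Preliminaries

Since $s>r/2$, the norm $\|\cdot\|_s$ defines a universal RKHS with a bounded kernel. Its dual norm is $\|\cdot\|_{-s}$. By (1),
$$|\Delta|\le\|\hat P_{jk}-\mathbb P_{n,jk}\|_{-s}+\|\hat p_{jk}-p_{jk}\|_0^2.\tag{3}$$
The first term measures how well $\hat P$ solves the kernel score equations. The second controls the remainder. They correspond to Proposition 2 and Assumption 2 of Cho et al.

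## 3 Limits of Simultaneous Debiasing

We first record what is achievable.

**Proposition 1 (Upper bounds).** There is $\beta=\beta(r,s)>0$ such that, for all $n,d\ge2$,
$$\mathcal R(n,d)\lesssim\min\Big\{n^{-2/(r+2)},\ \sqrt{\tfrac{\log d}{n}},\ d^4n^{-1/2-\beta}\Big\}.$$

The first bound is attained by adding Gaussian noise to the observed covariates. The second is attained by a minimum-distance fit within $\mathcal M_d$. The third shows that uniform efficiency is possible for every $r$ when $d$ is at most a small power of $n$. Taking $d=2$, a separate fit for each pair is efficient for every target.

**Theorem 1 (Lower bound).** There are $c,C_0>0$ with the following property. If $n\ge C_0$ and $d\ge C_0n$, then for every estimator there are $P\in\mathcal M_d$ and $\psi\in\bar\Psi$ such that, with probability at least $1/4$, both $\psi(\hat P)-\psi(P)$ and $\Delta$ exceed
$$c\,\min\Big\{\sqrt{\tfrac{\log(d/n)}{n}},\ n^{-2/(r+2)}\Big\}.$$

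By convexity, some single pair target has mean absolute error of at least this order. The same holds for $\Delta$. Combining this with Proposition 1 gives the following result.

**Corollary 1 (Sharp rate and threshold).**

1. If $d\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then for large $n$, with constants also depending on $\gamma$,
$$\mathcal R(n,d)\asymp\min\Big\{\sqrt{\tfrac{\log d}{n}},\ n^{-2/(r+2)}\Big\}.$$
2. If $d\ge C_0n$, a uniformly efficient plug-in exists if and only if $r=1$.
3. If $r\ge3$ and $d/n\to\infty$, every estimator satisfies $\sqrt n\sup_{P\in\mathcal M_d,\,\psi\in\Psi}\mathbb E_P|\psi(\hat P)-\psi(P)|\to\infty$.

The proof of Theorem 1 (Appendices A.2–A.4) has three steps. In Step 1, we plant weak correlations whose locations the data do not reveal. To reproduce them, $\hat P$ must approximately copy observed binary records. In Step 2, parity constraints force the covariates to be copied too: moment error $\epsilon$ permits a displacement of only $h\asymp\sqrt\epsilon$. In Step 3, copying at scale $h$ inflates (2) by order $1/(nh^r)$.

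**Remark 1 (Consequence for KDPE).** For $r\ge2$ and $d\ge C_0n$, no kernel, regularization, stopping rule or pre-estimate computed from the sample makes both terms in (3) uniformly $o(n^{-1/2})$ in mean. This does not contradict the fixed-distribution theorem of Cho et al. It rules out a uniform extension to this model.

**Remark 2 (Nonnegativity).** Truncating the Fourier series of $\mathbb P_n$ in $x$ gives one *signed* measure for which both terms in (3) have mean $\lesssim n^{-2s/(2s+r)}=o(n^{-1/2})$, for every $d$ (Appendix A.1). The difficulty comes from requiring a probability distribution.

## 4 Computational Limits

For $r\ge3$ and polynomial $d$, the minimum-distance bound is much smaller than $n^{-2/(r+2)}$. We now show that tractable estimates cannot approach it.

Call an estimator *polynomial-time samplable* if a randomized algorithm, reading digits of the sample and running in time polynomial in $n$, can draw the binary part of a point from $\hat P$. The draw includes any randomization used in fitting, and total variation error $o(1)$ is allowed.

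**Assumption 1.** There are one-way functions secure against polynomial-size circuits.

**Theorem 2 (Computational lower bound).** Suppose Assumption 1 holds. Fix $\gamma\in(0,1/4)$, and let $d\ge n^{1+\gamma}$ be bounded by a polynomial in $n$. For every polynomial-time samplable estimator and all large $n$, there are $P\in\mathcal M_d$ and $\psi\in\bar\Psi$ such that, with probability at least $1/4$, both $\psi(\hat P)-\psi(P)$ and $\Delta$ exceed $n^{-2/(r+2)-\gamma}$.

The proof is in Appendix A.5. Since $\gamma$ may be decreased, adding noise to the covariates has the optimal exponent among these estimators. For example, when $r=3$, the best tractable rate is $n^{-2/5}$ up to arbitrarily small powers of $n$, while the statistical rate is $\sqrt{\log n/n}$.

## 5 Conclusions and Practical Implications

Consider an analyst with three continuous covariates and far more binary measurements than subjects. Fitting each pair separately gives efficient estimates of all pair targets. Requiring the estimates to come from one joint distribution loses the $\sqrt n$ rate in the worst case, and further smoothness of the marginals does not help.

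Our lower bounds use specially constructed distributions, and targets built from moments and (2). They do not cover a target class consisting only of treatment effects. Open questions include (i) that smaller class, (ii) the point between a small power of $n$ and $C_0n$ at which efficiency first fails, and (iii) assumptions on the joint law that restore it.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

**First bound.** Let $\hat P$ select a random observation and add $N(0,h^2I)$ noise to its covariates, modulo 1. The smoothing operator $T_h$ has Fourier multiplier $e^{-2\pi^2h^2|\xi|^2}$.

Since $s\ge1$, the variable $(\hat P-\mathbb P_n)\phi_P=\mathbb P_n(T_h\phi_P-\phi_P)$ has mean $O(h^2\|p_{jk}\|_1\|\phi_P\|_1)=O(h^2)$ and variance $O(h^2/n)$. Also $\mathbb E\|\hat p_{jk}-p_{jk}\|_0^2\lesssim h^2+1/(nh^r)$. Apply (1) with $h=n^{-1/(r+2)}$.

**Second bound.** Let $\hat P$ minimize $\max_{j<k}\|Q_{jk}-\mathbb P_{n,jk}\|_{-s}$ over $Q\in\mathcal M_d$, to within $1/n$. At $Q=P$, each norm has mean $O(n^{-1/2})$ and bounded differences $O(1/n)$. Their maximum therefore has mean $O(\sqrt{\log d/n})$. This controls both terms of (3), because
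$$\|\hat p_{jk}-p_{jk}\|_0^2\le\|\hat p_{jk}-p_{jk}\|_s\,\|\hat p_{jk}-p_{jk}\|_{-s}\lesssim\|\hat p_{jk}-p_{jk}\|_{-s}.$$

**Third bound.** Let $\tilde p_{jk}$ be the Fourier series of $\mathbb P_{n,jk}$ truncated at $|\xi|\le N=n^{1/(2s+r)}$. Then
$$\mathbb E\|\tilde p_{jk}-p_{jk}\|_0^2\lesssim N^{-2s}+\frac{N^r}{n},\qquad \mathbb E\|\tilde p_{jk}-\mathbb P_{n,jk}\|_{-s}^2\lesssim N^{-4s}+\frac{N^{r-2s}}{n},$$
which also proves Remark 2. Let $\hat P$ minimize
$$\mathcal J(Q)=\max_{j<k}\big(\|Q_{jk}-\mathbb P_{n,jk}\|_{-s}+\|q_{jk}-\tilde p_{jk}\|_0^2\big)$$
over probability measures, to within $1/n$. By (3), $|\Delta|\le2\mathcal J(\hat P)+2\|\tilde p_{jk}-p_{jk}\|_0^2$. It remains to find one $Q$, which may depend on $P$, with small $\mathcal J(Q)$.

Let $\Phi(o)=(\delta_{(x,b_j,b_k)}-P_{jk})_{j<k}$, an element of the Hilbert sum of the dual spaces, so that $\|\Phi\|\lesssim d$. Put
$$\Sigma=P[\Phi\otimes\Phi],\quad v=\mathbb P_n\Phi,\quad \lambda=n^{-1/8},\quad f=\langle(\Sigma+\lambda)^{-1}v,\Phi\rangle.$$
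Then $Pf=0$ and $\mathbb E\sup|f|^2\lesssim d^4/(n\lambda^2)$. Take $Q=(1+f)P$ if $\sup|f|\le1$, and $Q=P$ otherwise. In both cases $\|q_{jk}-p_{jk}\|_0\le L\sup|f|$.

In the first case, $(Q-\mathbb P_n)\Phi=-\lambda(\Sigma+\lambda)^{-1}v$. The right side has mean square at most $n^{-1}\sum_i\min(\lambda,\lambda_i)$, where $\lambda_i$ are the eigenvalues of $\Sigma$. Truncation at frequency $t\geq 1$ puts $\Phi$ within squared distance $O(d^2t^{r-2s})$ of a space of dimension $O(d^2t^r)$. With $t=\lambda^{-1/(2s)}$, the sum is $O(d^2\lambda^{1-r/(2s)})$.

The second case contributes at most $\mathbb E[\|v\|\sup|f|]\lesssim d^3/(n\lambda)$. Altogether,
$$\mathbb E\mathcal J(Q)\lesssim d\,\lambda^{1/2-r/(4s)}n^{-1/2}+d^4n^{-3/4}+d^2n^{-2s/(2s+r)}.$$
The claim follows because $2s>r$. ∎

### A.2 Tools for the Lower Bounds

Both lower bounds store the covariates in the binary variables while keeping all pair marginals smooth.

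Let $X$ be uniform on $\mathbb T^r$, and put $\iota(x)=\frac14(\cos2\pi x_j,\sin2\pi x_j)_{j\le r}$. Then $\operatorname{dist}(x,x')\le|\iota(x)-\iota(x')|$. Independently of $X$, draw independent $S_1,S_2$ with the $C^\infty$ density
$$\zeta(v)\propto\prod_j\exp\{-1/(1-16v_j^2)\},\qquad v\in(-\tfrac14,\tfrac14)^{2r}.$$
Set $S_3=\iota(X)-S_1-S_2$. We call $S_1,S_2,S_3\in[-1,1]^{2r}$ the *shares*.

Let $\omega$ be further independent randomness. *Latent bits* are signs $Z_1,\dots,Z_J$, each a function of $\omega$ and at most one share. For an odd $m\ge3$ with $mJ\le d$, replace each $Z_j$ by a group of $m$ observed signs, drawn uniformly subject to having sum $Z_j$. Do this independently for each group, and fill the remaining coordinates of $B$ with fair signs.

**Lemma 1.** There is an odd $m=m(r,s,L)$ such that every law of $(X,B)$ constructed in this way belongs to $\mathcal M_d$.

*Proof.* Given $X=x$, any two shares have density $\zeta(u)\zeta(v)$ or $\zeta(u)\zeta(\iota(x)-u-v)$. Differentiating under the integral, $\mathbb E[Z_j\mid X=x]$ and $\mathbb E[Z_jZ_k\mid X=x]$ have $C^s$ norm $O(1)$.

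Given the latent bits, an observed bit in group $j$ has mean $Z_j/m$. A product of two distinct observed bits has mean $-1/m$ within a group and $Z_jZ_k/m^2$ across groups. Moments involving a filler bit vanish. Hence every pair density is $1+O(1/m)$ in $C^s$. ∎

Fix this $m$. At an arbitrary point $(x,b)$, let $\tilde z_j$ be the sum of group $j$, which is odd, and let $z_j$ be its sign. Set $z_0=\tilde z_0=1$. In general, lowercase letters denote these decoded bits.

A *test* is a function $f=\sum_{j,k\ge0}c_{jk}(x)z_jz_k$, and its *weight* is $\|f\|_*=\sum\|c_{jk}\|_{C^s}$. Define
$$f^+=\sum_{j,k}\Big[c_{jk}(x)\tilde z_j\tilde z_k+\tfrac12\sup|c_{jk}|\,(\tilde z_j^2+\tilde z_k^2-2)\Big].$$
We have $|\tilde z_j\tilde z_k-z_jz_k|=|\tilde z_j\tilde z_k|-1\le(\tilde z_j^2+\tilde z_k^2-2)/2$. Thus $f^+\ge f$ everywhere, with equality $P$-almost surely.

Each monomial of $f^+$ involves at most two observed bits. Therefore $\psi_f(Q)=Qf^+/(C\|f\|_*)$ belongs to $\bar\Psi$ for a suitable constant $C$, and
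$$\psi_f(Q)-\psi_f(P)\le\epsilon\quad\Longrightarrow\quad Qf\le Pf+C\|f\|_*\,\epsilon.\tag{4}$$

Now suppose the latent bits include a uniform vector $U\in\{\pm1\}^K$ independent of $X$. Write $U_i$ for its value in observation $i$. A point is an *$h$-copy* if, for some $i$, $\operatorname{dist}(x,X_i)\le h$ and $u$ differs from $U_i$ or from $-U_i$ in at most $K/(4m)$ places.

**Lemma 2 (Copying causes bias).** Let $K\ge32m^2n$ and $h>0$. There is $\psi^h\in\bar\Psi$ with $\psi^h(P)=0$ and $\phi_P=0$ such that the following holds with probability at least $0.9$. Every probability measure $Q$ giving mass at least $1/2$ to $h$-copies satisfies $\psi^h(Q)\gtrsim1/(nh^r)$.

*Proof.* Let $N=\lceil1/(8\sqrt r\,h)\rceil$. Let $\psi^h$ be a small constant times the average of (2) over pairs of observed bits from distinct groups of $U$. Since $\mathbb E[U_kU_l\mid X]=0$ for distinct coordinates $k,l$, its value and influence function at $P$ vanish.

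Consider the normalized Fejér kernel
$$D(x)=\Big|N^{-r}\sum_{t\in\{0,\dots,N-1\}^r}e^{2\pi it\cdot x}\Big|^2.$$
It satisfies $0\le D\le1$ and $\int D^2\le\int D=N^{-r}$. Also $D\ge1/2$ within distance $h$ of zero, since there $|t\cdot x|\le1/8$.

Put $\tau_{kl}(x)=\sum_iU_{ik}U_{il}D(x-X_i)$. At every point,
$$\frac1{K^2}\sum_{k\ne l}\tilde u_k\tilde u_l\tau_{kl}(x)\ge\sum_iD(x-X_i)\Big(\frac1K\sum_k\tilde u_kU_{ik}\Big)^2-\frac{nm^2}K.$$
At a copy of observation $i$, the inner average has absolute value at least $1-\frac1{4m}-\frac14\ge\frac12$. The $Q$-mean of the left side is therefore at least $\frac1{16}-\frac1{32}=\frac1{32}$.

All frequencies of $\tau_{kl}$ satisfy $|\xi|_\infty<N$. Expanding each $\tilde u_k$ into observed bits and applying Cauchy–Schwarz gives
$$1\lesssim\psi^h(Q)\cdot\frac1{K^2}\sum_{k\ne l}\int\tau_{kl}^2.$$
The last factor has expectation at most $nN^{-r}\lesssim nh^r$. Markov's inequality finishes the proof. ∎

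We also need two standard facts. The first is a weak form of an inequality of König et al. (1999); see also Friedgut et al. (2002). The second is the unique-neighbor property behind expander codes (Sipser & Spielman, 1996).

**Lemma 3.** For $a\in\mathbb R^n$ and $\mathbf e$ uniform on $\{\pm1\}^n$,
$$\mathbb E|\langle a,\mathbf e\rangle|\le\tfrac{323}{324}|a|+\tfrac1{324}|a|_\infty.$$

*Proof.* Assume $|a|=1$ and put $H=|\langle a,\mathbf e\rangle|$. The polynomial $f=H^2-1$ has degree two, and $\mathbb Ef^2=2(1-\sum a_i^4)\ge2(1-|a|_\infty)$. Bonami's inequality $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (O'Donnell, 2014, Chapter 9) and Hölder's inequality give $\mathbb Ef^2\le81(\mathbb E|f|)^2$. Finally,
$$(\mathbb E|f|)^2\le\mathbb E(H-1)^2\,\mathbb E(H+1)^2\le8(1-\mathbb EH).\qquad∎$$

**Lemma 4.** Let $\alpha=2^{-19}$ and let $M$ be a multiple of 16. There is a list of $M/2$ subsets of $[M]$ of size 16, called *checks*, such that every set $E$ with $|E|\le\alpha M$ meets at least $|E|$ checks in exactly one element.

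*Proof.* Take eight independent uniform partitions into blocks of size 16. For $|E|=\nu$, reveal the $8\nu$ placements of its elements one at a time. Each lands in an already occupied block with conditional probability at most $15\nu/(M-\nu)\le16\nu/M$. If this happens fewer than $2\nu$ times, at least $4\nu$ blocks contain exactly one element of $E$. The probability of failure for some set of size $\nu$ is at most
$$(eM/\nu)^\nu\,2^{8\nu}\,(16\nu/M)^{2\nu}\le(e/8)^\nu.$$
These bounds sum to less than one. ∎

### A.3 The Hard Family

Let $K=3M$, with $M$ a large multiple of 16. A *codeword* is a vector in $\{\pm1\}^M$ with an even number of minus signs in every check. The code is linear of dimension at least $M/2$, so some $M/2$ coordinates can be assigned freely. Among them, choose $2r$ disjoint sets of size $\lfloor M/(4r)\rfloor$.

Encode each share by a codeword whose averages on these sets equal the coordinates of the share to within $O(1/K)$. Concatenate the three codewords into $G\in\{\pm1\}^K$. Let $\ell(g)\in\mathbb R^{2r}$ be the sum of the three vectors of averages. Then
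$$|\ell(G)-\iota(X)|\lesssim\frac1K,\qquad|\ell(g)-\ell(g')|\lesssim\frac{\#\{k:g_k\ne g'_k\}}K.\tag{5}$$

The parameter is $\theta=(k_l,\sigma_l)_{l\le K}\in([2K]\times\{\pm1\})^K$. Fix $\rho>0$ with $\rho^2\le1/2$. Besides $G$, one observation has the following latent bits.

- A uniform $U\in\{\pm1\}^K$, and $V$ with coordinates $V_k=U_kG_k$. Write $Y=(U,V)$.
- $W_l=\sigma_lY_{k_l}\xi_l$ for $l\le K$, where the $\xi_l$ are independent signs of mean $\rho$.
- Eight auxiliary bits for each of the $3K/2$ parity constraints. These constraints are the checks on $G$ and the equations $U_kV_kG_k=1$.

The *penalty* of a constraint is $(\nu-2\nu')^2$, where $\nu$ and $\nu'$ count the minus signs among its constrained and auxiliary bits. In the data, the auxiliary bits are set to make the penalty zero. At any point violating the constraint, the penalty is at least one.

There are $16K$ latent bits, each depending on at most one share. By Lemma 1, they define $P_\theta\in\mathcal M_d$ if $16mK\le d$. We use two tests of weight $O(1)$:
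$$f_\theta=\frac1K\sum_l\sigma_ly_{k_l}w_l,\qquad F=|\iota(x)-\ell(g)|^2+\frac1K\sum\text{penalties}.$$
Under $P_\theta$, the first has mean $\rho$ and variance at most $1/K$. The second satisfies $0\le F\lesssim K^{-2}$ almost surely.

Let $\mathbf Y_k,\mathbf W_l\in\{\pm1\}^n$ be the data columns. For $y\in\{\pm1\}^{2K}$, the vector $a(y)=\frac1{2K}\sum_ky_k\mathbf Y_k$ lists the overlaps of $y$ with the $n$ observations.

**Lemma 5 (Accurate correlations force copying).** Draw $\theta$ uniformly and then the data from $P_\theta$. For every estimator there is a random variable $\mathcal E\ge0$ such that
$$\hat Pf_\theta\le\rho-\frac\rho{324}\hat P\big[1-|a(y)|_\infty\big]+\mathcal E,\qquad\mathbb E\mathcal E\le\rho^3+\frac{7e^{n\rho^2}}{\sqrt K}.$$

*Proof.* For iid vectors $v_1,\dots,v_K$ in a Euclidean space, symmetrization and contraction (Ledoux & Talagrand, 1991, Chapter 4) give
$$\mathbb E\sup_{\|t\|\le1}\Big(\frac1K\sum_l|\langle t,v_l\rangle|-\mathbb E|\langle t,v_1\rangle|\Big)\le2\sqrt{\frac{\mathbb E\|v_1\|^2}K}.\tag{6}$$
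The supremum is nonnegative. Note that the first $K$ columns $\mathbf Y_k$ are iid uniform, and so are the last $K$.

*The posterior.* Define
$$\Lambda(\mathbf y,\mathbf e)=\prod_{i\le n}(1+\rho\,\mathbf y_i\mathbf e_i),\qquad\bar\Lambda(\mathbf e)=\frac1{4K}\sum_{k,\sigma}\Lambda(\sigma\mathbf Y_k,\mathbf e),$$
$$A(\mathbf y,\mathbf e)=\frac{\Lambda(\mathbf y,\mathbf e)-\Lambda(-\mathbf y,\mathbf e)}2=\sum_{I\subset[n],\ |I|\text{ odd}}\rho^{|I|}\prod_{i\in I}\mathbf y_i\mathbf e_i,$$
and $A_y(\mathbf e)=\frac1{2K}\sum_ky_kA(\mathbf Y_k,\mathbf e)$. Pairing opposite signs and applying the AM–GM inequality gives $\bar\Lambda\ge(1-\rho^2)^{n/2}\ge e^{-n\rho^2}$.

The likelihood of $\theta$ is proportional to $\prod_l\Lambda(\sigma_l\mathbf Y_{k_l},\mathbf W_l)$. Given the data and the estimator's randomness, the pairs $(k_l,\sigma_l)$ are therefore independent, and $\sigma_ly_{k_l}$ has mean $A_y(\mathbf W_l)/\bar\Lambda(\mathbf W_l)$. Conditionally, $\hat Pf_\theta$ is an average of $K$ independent terms in $[-1,1]$. Hence
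$$\hat Pf_\theta\le\hat P\Gamma+\mathcal E_0,\qquad\Gamma(y)=\frac1K\sum_l\frac{|A_y(\mathbf W_l)|}{\bar\Lambda(\mathbf W_l)},\qquad\mathbb E\mathcal E_0\le K^{-1/2}.$$

*Averaging over $\mathbf W$.* Given the columns $\mathbf Y_k$, the $\mathbf W_l$ are iid with density $\bar\Lambda$ relative to a uniform $\mathbf e$. Apply (6) to $v_l=(A(\mathbf Y_k,\mathbf W_l)/\bar\Lambda(\mathbf W_l))_k$, with the inner product normalized by $1/(2K)$. We have $\mathbb E\|v_l\|^2\le(1+\rho^2)^ne^{n\rho^2}\le e^{2n\rho^2}$. Simultaneously for all $y$,
$$\Gamma(y)\le\mathbb E_{\mathbf e}|A_y(\mathbf e)|+\mathcal E_1,\qquad\mathbb E\mathcal E_1\le2e^{n\rho^2}/\sqrt K.$$

*Removing higher degrees.* Write $A(\mathbf y,\mathbf e)=\rho\langle\mathbf y,\mathbf e\rangle+R(\mathbf y,\mathbf e)$. As a kernel on $L^2(\{\pm1\}^n)$, $R$ has operator norm at most $\rho^3$, and $\mathbb E_{\mathbf e}R(\mathbf y,\mathbf e)^2\le e^{n\rho^2}$. For every $y$,
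$$\mathbb E_{\mathbf e}\Big|\frac1{2K}\sum_ky_kR(\mathbf Y_k,\mathbf e)\Big|\le\sup_{\mathbb E\varphi^2\le1}\frac1{2K}\sum_k\big|\mathbb E_{\mathbf e}[\varphi(\mathbf e)R(\mathbf Y_k,\mathbf e)]\big|\le\rho^3+\mathcal E_2.$$
Applying (6) to each half of the columns gives $\mathbb E\mathcal E_2\le2e^{n\rho^2}/\sqrt K$.

*The linear term.* In the same way,
$$|a(y)|\le\sup_{|t|\le1}\frac1{2K}\sum_k|\langle t,\mathbf Y_k\rangle|\le1+\mathcal E_3,\qquad\mathbb E\mathcal E_3\le2\sqrt{n/K}.$$
Lemma 3 gives $\mathbb E_{\mathbf e}|\langle a(y),\mathbf e\rangle|\le1-\frac1{324}(1-|a(y)|_\infty)+\mathcal E_3$.

Combine these bounds and integrate against $\hat P$. The claim follows with $\mathcal E=\rho^3+\mathcal E_0+\mathcal E_1+\mathcal E_2+\rho\mathcal E_3$, since $\rho\sqrt n\le e^{n\rho^2}$. ∎

### A.4 Proof of Theorem 1

Let $\eta=\min\{\alpha/6,1/(4m)\}$. We choose small constants $\delta,c_1$ and then a large $C_0$. Let $K$ be the largest multiple of 48 with $16mK\le d$, and put
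$$\rho^2=\min\Big\{\frac{\log(K/n)}{4n},\ \delta\Big\},\qquad\epsilon=c_1\min\{\rho,\ n^{-2/(r+2)}\}.$$
Thus $\epsilon$ has the order stated in the theorem. For large $C_0$ we have $K\ge32m^2n$, $n\rho^2\ge1$ and $K^{-2}\le\epsilon$. Moreover,
$$\mathbb E\mathcal E\le\rho\big(\delta+7(n/K)^{1/4}\big)\le2\delta\rho.$$

Set $h=C_1\sqrt\epsilon$, where the constant $C_1$ is determined in Step 2 and does not depend on $\delta$ or $c_1$. With probability at least $0.8$, both $\mathcal E\le20\delta\rho$ and the conclusion of Lemma 2 hold. We show that on this event $\hat P$ overestimates one of $\psi_{-f_\theta}$, $\psi_F$ and $\psi^h$ by more than $\epsilon$. Suppose this fails for the first two.

**Step 1.** By (4), $\hat Pf_\theta\ge\rho-O(\epsilon)$ and $\hat PF\lesssim\epsilon$. Lemma 5 gives $\hat P[1-|a(y)|_\infty]\lesssim\delta+c_1$, so this mean is at most $\eta/4$ for small $\delta,c_1$. By Markov's inequality, at least half of the mass of $\hat P$ lies on points satisfying
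$$|a(y)|_\infty\ge1-\eta\qquad\text{and}\qquad F\lesssim\epsilon.$$
For large $n$, these points also satisfy $F\le\eta$. At each of them, $(u,v)$ differs from $(U_i,V_i)$ or its negative in at most $\eta K$ places, for some observation $i$.

**Step 2.** The coordinatewise product $uv$ then differs from $G_i$ in at most $\eta K$ places. At most $KF$ constraints are violated, so $g$ differs from $G_i$ in at most $2\eta K\le\alpha M$ places.

Apply Lemma 4 to the differences in each of the three codewords. Their total number is at most the number of violated checks, hence at most $KF$. By (5),
$$\operatorname{dist}(x,X_i)\le|\iota(x)-\ell(g)|+|\ell(g)-\ell(G_i)|+|\ell(G_i)-\iota(X_i)|\lesssim\sqrt F+F+\frac1K\lesssim\sqrt\epsilon.$$
Taking $C_1$ to be the implied constant, these points are $h$-copies.

**Step 3.** Lemma 2 gives $\psi^h(\hat P)-\psi^h(P_\theta)\gtrsim1/(n\epsilon^{r/2})$. This exceeds $\epsilon$ when $c_1$ is small.

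Averaging over $\theta$, there are a fixed $\theta$ and one of the three targets whose error exceeds $\epsilon$ with probability at least $0.8/3>1/4$. For each of these targets, $\mathbb P_n\phi_{P_\theta}$ has variance $O(1/(nK))=o(\epsilon^2)$. By Chebyshev's inequality, the error and $\Delta$ both exceed $\epsilon/2$ with probability at least $1/4$ for large $C_0$. ∎

### A.5 Proof of Theorem 2

Under Assumption 1 there is a stateless polynomial-time signature scheme with deterministic verification and the following property (Rompel, 1990; Goldreich, 2004, Section 6.4). Given the verification key and a signing oracle, a polynomial-size adversary produces a valid signature on an unqueried message with probability negligible in the security parameter $\kappa$.

**Construction.** For messages of length $O(\kappa)$, verification is computed by NAND circuits of size at most $\kappa^A$, for a constant $A\geq 1$ and large $\kappa$. Take $\kappa=\lceil n^{\gamma/(2A)}\rceil$ and $K=32m^2n$. Draw one key pair, which indexes the distribution.

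Each observation has a uniform tag $T\in\{\pm1\}^\kappa$ and a uniform $U\in\{\pm1\}^K$. Round each coordinate of each share to a number of the form $\sum_{j=1}^{\lceil\log_2n\rceil}\pm2^{-j}$, with error at most $1/n$, obtaining $\bar S_t$. Sign the $K+3$ messages
$$(T,t,\bar S_t)\quad(t=1,2,3),\qquad(T,3+k,U_k)\quad(k\le K).$$

The latent bits are $T$, $U$, the digits of the $\bar S_t$, the signatures, and the gate values of the $K+3$ verification circuits. The verification key and message index are built into each circuit. Every latent bit depends on at most one share, and there are $O(K\kappa^A)=o(d)$ of them. Thus Lemma 1 applies.

In $0/1$ coding, give a gate with inputs $a,b$ and output $c$ the penalty $(a+b+2c-2)(a+b+2c-3)$. This is a nonnegative integer that vanishes exactly when $c=\operatorname{NAND}(a,b)$. Let $F_j$ be the total gate penalty of circuit $j$, plus one if its output bit rejects. The test
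$$F=|\iota(x)-\bar s_1-\bar s_2-\bar s_3|^2+F_1+F_2+F_3+\frac1K\sum_{k\le K}F_{3+k}$$
has weight $O(\kappa^A)=O(n^{\gamma/2})$, and $F\lesssim n^{-2}$ almost surely.

**Forgeries are rare.** Call a point a *forgery* if some $F_j$ vanishes although the corresponding message was not signed in generating the sample. This property depends only on the binary part of the point.

An adversary can simulate all digits read by the sampler, to total variation error $o(1)$, in polynomial time. The digits of $X$ are fair coins. Except with probability $o(1/n)$, the rounded shares of an observation are determined by $O(\log n)$ digits of $(X,S_1,S_2)$. The digits of $S_1,S_2$ can be sampled to inverse-polynomial accuracy by numerical integration of $\zeta$, and the oracle supplies the signatures.

The adversary then runs the sampler and checks all $K+3$ messages. Unforgeability gives $\mathbb E\hat P(\text{forgery})=o(1)$. Also, the $n$ tags are distinct with probability $1-o(1)$.

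**Conclusion.** Let $\epsilon=2n^{-2/(r+2)-\gamma}$ and $h=n^{-1/(r+2)}$. For large $n$, with probability at least $0.8$, the tags are distinct, forgeries have mass at most $1/4$, and the conclusion of Lemma 2 holds.

On this event, suppose that $\psi_F(\hat P)-\psi_F(P)\le\epsilon$. By (4), $\hat PF=o(h^2)$. At least half of the mass therefore lies on non-forgeries with $F=o(h^2)$.

At such a point, $F_1=F_2=F_3=0$. The three messages share a tag, so they come from one observation $i$. It follows that
$$\operatorname{dist}(x,X_i)\le\sqrt F+O(1/n)\le h.$$
For all but $KF\le K/(4m)$ indices $k$ we have $F_{3+k}=0$, and hence $u_k=U_{ik}$. The point is an $h$-copy, so Lemma 2 gives
$$\psi^h(\hat P)-\psi^h(P)\gtrsim n^{-2/(r+2)}.$$
This exceeds $\epsilon$ for large $n$.

Consequently, for some fixed key pair, one of $\psi_F$ and $\psi^h$ has error above $\epsilon$ with probability at least $0.4$. For both targets, $|\mathbb P_n\phi_P|\lesssim n^{-2}$ almost surely. Thus $\Delta>\epsilon/2$ on the same event. ∎
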